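# Charging Samples, Not Agents: Why Does the FreeExp Regret Bound Have a Short Proof?

Claude

*Autonomous unpublished manuscript*

## A RELATED WORKS

The closest work is Wang et al. [2023]. Their main theorem (Theorem 4.3) bounds the regret of the FreeExp algorithm in cooperative multi-agent bandits with heterogeneous rewards (MA2B-HR). An arm that is optimal for some agent adds only a constant to the regret, and any other arm adds a logarithmic term governed by its smallest gap. This note proves the theorem from two short lemmas and the Gaussian tail bound, and lowers the leading factor from 4 to 2. The whole proof is in Sections C.1 and C.2. Section B.3 explains two necessary corrections to the printed constants.

The published proof, the only one I know, uses eight lemmas. Following Combes et al. [2015] and Wang et al. [2020], it tracks several families of exceptional time slots for each agent and controls them with two imported concentration results. It then sorts the agents by gap, bounds the pulls of every prefix of that order, and applies an Abel transformation. Three changes remove this machinery.

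1. **One set of active arms serves all agents.** A single count of inaccurate sample means replaces the separate treatments of empirical leaders, optimal arms and explored arms.
2. **The index is allowed a small slack.** A union bound then replaces the KL-UCB deviation inequality. This device, like the indexing of estimates by sample number, is standard [Lattimore and Szepesvári, 2020, Section 4.6 and Chapter 8].
3. **Each pull is charged the current confidence radius.** The radius is the same for all agents, so nothing has to be sorted. Charges of this kind are familiar from combinatorial bandits, for example in Wang and Chen [2017].

Yang et al. [2022] studied the special case in which agents differ only in their arm sets. For groups that arrive one at a time, Baek and Farias [2021] showed that KL-UCB is asymptotically optimal because almost all exploration falls on the cheapest group. Proposition B.2(c) is the analogue for FreeExp.

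## B MODEL AND RESULTS

I state the setting and the published bound in the form used in the supplementary material of Wang et al. [2023], which is the version I worked from.

### B.1 THE MA2B-HR MODEL AND THE FreeExp ALGORITHM

There are $M$ agents and $K\ge2$ arms. In each time slot, agent $i$ pulls an arm $J_t^{(i)}$ from a local set $\mathcal K^{(i)}$ that contains its optimal arm $k_*^{(i)}$. Arms in no local set are discarded. Pulling $k$ gives an independent Gaussian reward with mean $\omega^{(i)}(k)=\mu(k)+\nu^{(i)}(k)$ and variance $\sigma^2=\sigma_1^2+\sigma_2^2$. The mean $\mu(k)$ is unknown. Agent $i$ knows $\nu^{(i)}(k)$, subtracts it from the reward, and broadcasts the result.

The gaps and the regret are
$$
\Delta^{(i)}(k)=\omega^{(i)}(k_*^{(i)})-\omega^{(i)}(k),\qquad
\bar\Delta(k)=\min_{i:\,k\in\mathcal K^{(i)}}\Delta^{(i)}(k),\qquad
\mathrm R_T=\sum_{t\le T}\sum_i\Delta^{(i)}(J_t^{(i)}).
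$$
As in the published proof, $b>0$ bounds every gap of a local arm, and $\bar\omega(k)$ is the mean of $k$ for an agent attaining $\bar\Delta(k)$.

Let $n_t(k)$ and $\hat\mu_t(k)$ be the number and the average of the broadcast observations of $k$ before slot $t$. Put $\hat\omega_t^{(i)}(k)=\hat\mu_t(k)+\nu^{(i)}(k)$ and $f(t)=\log t+4\log\log t$. Since $\mathrm{kl}(x,y)=(x-y)^2/(2\sigma^2)$, the KL-UCB index is
$$
d_t^{(i)}(k)=\hat\omega_t^{(i)}(k)+r_t(k),\qquad r_t(k)=\sqrt{2\sigma^2f(t)/n_t(k)}.
$$
An unobserved arm has $\hat\mu_t(k)=0$ and $r_t(k)=\infty$. The formula requires $t\ge3$, so any local pulls are allowed in slots 1 and 2.

In FreeExp, agent $i$ finds its *leader* $I_t^{(i)}$, the local arm maximizing $\hat\omega_t^{(i)}$, with ties broken by a fixed rule. It then forms
$$
\mathcal D_t^{(i)}=\{k\in\mathcal K^{(i)}:d_t^{(i)}(k)>\hat\omega_t^{(i)}(I_t^{(i)})\}\setminus\{I_t^{(1)},\dots,I_t^{(M)}\}.
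$$
If this set is empty, the agent pulls its leader. Otherwise a fair coin decides between its leader and a uniformly random member of $\mathcal D_t^{(i)}$.

### B.2 REGRET UPPER BOUND

Define
$$
L_T(\delta)=\sum_{k:\bar\Delta(k)>0}\frac{(\bar\Delta(k)-2\delta)\,f(T)}{\mathrm{kl}(\bar\omega(k)+\delta,\ \bar\omega(k)+\bar\Delta(k)-\delta)}
=\sum_{k:\bar\Delta(k)>0}\frac{2\sigma^2f(T)}{\bar\Delta(k)-2\delta}.
$$

**Theorem B.1 (Regret upper bound).** *Let $T\ge3$ and $0<\delta<\frac14\min_{i,\,k\ne k'}|\omega^{(i)}(k)-\omega^{(i)}(k')|$. For every $\sigma>0$, FreeExp satisfies*
$$
\mathbb E[\mathrm R_T]\le 2L_T(\delta)+6bMK^2(1+\sigma^2\delta^{-2}).\tag{1}
$$

### B.3 THE DIFFERENCE BETWEEN THEOREM B.1 AND THE PUBLISHED BOUND

The published bound has the form
$$
\mathbb E[\mathrm R_T]\le c\,L_T(\delta)+7bM^2K^2(4K+\delta^{-2}).\tag{2}
$$

**The additive term.** The $\delta^{-2}$ in (2) comes from a concentration lemma for rewards in $[0,1]$. For Gaussian rewards of arbitrary variance it should read $\sigma^2\delta^{-2}$. The additive term of (1) is smaller than this corrected term for every $\sigma$. It is also smaller than the literal term whenever $\sigma^2\le M$.

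**The leading factor.** The published derivation ends with $c=4$ (the last line of the proof of their Lemma C.8), which (1) improves. The statement of that lemma and their equation (5) print $c=1/(2\sigma^2)$ instead. Theorem B.1 implies that version verbatim when $\sigma^2\le1/4$, and part (b) below shows that it is false for every larger variance.

The next proposition justifies these corrections and gives the asymptotic constant. It is not used to prove Theorem B.1.

**Proposition B.2 (The constants).**

*(a) For any choice of $c$, the literal bound (2) fails on some instance with large $\sigma$.*

*(b) For every $\sigma>0$ and $c<2$, the bound (2) fails on some instance.*

*(c) On every instance, $\limsup_{T\to\infty}\mathbb E[\mathrm R_T]/\log T\le\sum_{k:\bar\Delta(k)>0}2\sigma^2/\bar\Delta(k)$.*

Part (c) exactly matches the lower bound in Theorem 4.1 of Wang et al. [2023].

## C PROOFS

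### C.1 PRELIMINARIES

Number the pulls of each arm by slot, and by agent within a slot. Realize the broadcast observations of arm $k$ as the successive terms of an infinite i.i.d. $\mathcal N(\mu(k),\sigma^2)$ sequence. Let $e_n(k)$ be the average of the first $n$ terms minus $\mu(k)$. Then
$$
e_n(k)\sim\mathcal N(0,\sigma^2/n),\qquad \mathbb P[e_n(k)\le-x]\le e^{-nx^2/(2\sigma^2)}\quad(x\ge0).\tag{3}
$$

Call an arm *active* in slot $t\ge3$ if it belongs to $\bigcup_i\big(\{I_t^{(i)}\}\cup\mathcal D_t^{(i)}\big)$. The history before slot $t$ determines which arms are active. Two properties follow directly from the algorithm.

- **(A1)** Given that history, each active arm is pulled by some agent with probability at least $1/(2K)$.
- **(A2)** If $k\in\mathcal K^{(i)}$ and $d_t^{(i)}(k)>\hat\omega_t^{(i)}(I_t^{(i)})$, then $k$ is active, since it is either in $\mathcal D_t^{(i)}$ or some agent's leader.

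### C.2 PROOF OF THEOREM B.1 (REGRET UPPER BOUND)

Put $\varepsilon=2\delta/3$. Call arm $k$ *accurate* in slot $t$ if $n_t(k)\ge1$ and $|\hat\mu_t(k)-\mu(k)|<\varepsilon$. A slot $t\ge3$ is *good* if

- **(G1)** every active arm is accurate, and
- **(G2)** $\hat\mu_t(k)+r_t(k)>\mu(k)-\varepsilon$ for every arm $k$.

Let $\mathcal B$ be the set of all other slots $t\ge 1$. Write $\mathbb E[\mathrm R_T]=(I)+(II)$, where $(I)$ comes from slots in $\mathcal B$ and $(II)$ from good slots. Each term needs one lemma, proved at the end of this subsection.

**Bounding term (I)**

**Lemma C.1.** $\mathbb E|\mathcal B|\le2+2K^2(1+\sigma^2\varepsilon^{-2})+K\sigma^2\varepsilon^{-2}$.

A slot costs at most $bM$, so $(I)\le bM\,\mathbb E|\mathcal B|$.

**Bounding term (II)**

**Lemma C.2.** *In a good slot $t$, every agent's leader is its optimal arm. If agent $i$ pulls $k\ne k_*^{(i)}$ in that slot, then*
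$$
0<\bar\Delta(k)\le\Delta^{(i)}(k)<2\varepsilon+r_t(k).\tag{4}
$$

Thus arms with $\bar\Delta(k)=0$ cost nothing in good slots. Fix an arm with $\Delta=\bar\Delta(k)>0$, and let $N=2\sigma^2f(T)/(\Delta-2\varepsilon)^2$.

The first $M$ pulls of $k$ cost at most $bM$. Suppose pull number $M+s$, with $s\ge1$, occurs in a good slot $t\le T$. A slot contains at most $M$ pulls, so $n_t(k)\ge s$. By (4), the cost of this pull is at least $\Delta$ and less than $2\varepsilon+\sqrt{2\sigma^2f(T)/s}$, which forces $s<N$. Since $\sum_{1\le s<N}s^{-1/2}\le2\sqrt N$, all such pulls together cost at most
$$
2\varepsilon N+2\sqrt{2\sigma^2f(T)N}
=\frac{4\sigma^2f(T)(\Delta-\varepsilon)}{(\Delta-2\varepsilon)^2}
\le\frac{4\sigma^2f(T)}{\Delta-3\varepsilon},
$$
where the last step uses $(\Delta-\varepsilon)(\Delta-3\varepsilon)\le(\Delta-2\varepsilon)^2$. As $3\varepsilon=2\delta$, summing over arms gives $(II)\le2L_T(\delta)+bMK$.

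Adding the two terms,
$$
\mathbb E[\mathrm R_T]\le2L_T(\delta)+bM\Big(2K^2+K+2+\tfrac94(2K^2+K)\sigma^2\delta^{-2}\Big),
$$
which implies (1) because $K\ge2$. It remains to prove the two lemmas.

*Proof of Lemma C.1.* Slots 1 and 2 contribute 2.

For (G1), fix $k$ and let $E_t$ be the event that $k$ is active and inaccurate in slot $t$. The history before slot $t$ determines $E_t$. With $Z\sim\mathcal N(0,1)$,
$$
\begin{aligned}
\frac1{2K}\sum_{t\ge3}\mathbb P[E_t]
&\overset{(a)}\le\mathbb E\big|\{t\ge3:E_t\text{ holds and }k\text{ is pulled in slot }t\}\big|\\
&\overset{(b)}\le1+\mathbb E\big|\{n\ge1:|e_n(k)|\ge\varepsilon\}\big|\\
&=1+\sum_{n\ge1}\mathbb P[\sigma^2Z^2\varepsilon^{-2}\ge n]\ \le\ 1+\sigma^2\varepsilon^{-2}.
\end{aligned}
$$
Here (a) is (A1). Step (b) holds because the slots in which $k$ is pulled have distinct values of $n_t(k)$, with the 1 accounting for $n_t(k)=0$. Summing over $k$ gives the second term of the lemma.

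For (G2), take a union bound over the value of $n_t(k)$ and apply (3). Arm $k$ violates (G2) in slot $t$ with probability at most
$$
\sum_{n\ge1}\mathbb P\Big[e_n(k)\le-\varepsilon-\sqrt{2\sigma^2f(t)/n}\Big]
\le\sum_{n\ge1}e^{-f(t)-n\varepsilon^2/(2\sigma^2)}
\le\frac{2\sigma^2\varepsilon^{-2}}{t\log^4t}.
$$
Integral comparison gives $\sum_{t\ge3}\frac1{t\log^4t}\le\frac1{3\log^43}+\frac1{3\log^33}<\frac12$. Summing over $t$ and $k$ gives the third term. □

*Proof of Lemma C.2.* Fix an agent and omit its superscript. Its leader $I_t$ is active, hence accurate. If $I_t\ne k_*$, then the gap of $I_t$ exceeds $2\varepsilon$, and (G2) gives
$$
\hat\omega_t(I_t)<\omega(I_t)+\varepsilon<\omega(k_*)-\varepsilon<d_t(k_*).
$$
By (A2), $k_*$ is active, hence accurate. But then $\hat\omega_t(k_*)>\omega(k_*)-\varepsilon>\hat\omega_t(I_t)$, contradicting the choice of $I_t$. So every leader is optimal.

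Now suppose the agent pulls $k\ne k_*$. Then $k\in\mathcal D_t$, so $k$ is nobody's leader, and therefore $\bar\Delta(k)>0$. Both $k$ and $k_*$ are active, hence accurate, so
$$
\omega(k)+\varepsilon+r_t(k)>d_t(k)>\hat\omega_t(k_*)>\omega(k_*)-\varepsilon.
$$
This gives (4). □

*Theorem B.1 is now fully proved.*

### C.3 PROOF OF PROPOSITION B.2 (THE CONSTANTS)

In a good slot, every leader is optimal and accurate. Hence, for $k\in\mathcal K^{(i)}$ with $\bar\Delta(k)>0$,
$$
\hat\mu_t(k)-\mu(k)+r_t(k)\ge\Delta^{(i)}(k)+\varepsilon\quad\Longrightarrow\quad k\in\mathcal D_t^{(i)}.\tag{5}
$$

**Part (a).** Take $b=1$, $\mu=(\frac12\pm\frac1{10},\frac12)$, and three agents with offsets $(\frac12,0)$, $(0,\frac12)$ and $(0,0)$. For either sign, each arm is optimal for some agent. So $L_T(\delta)=0$, and the right side of (2) depends on neither $T$ nor $\sigma$.

For fixed $T$, the total variation distance between the two instances tends to 0 as $\sigma\to\infty$. The third agent's expected regret, averaged over the two signs, therefore tends to $T/20$. This contradicts (2) for large $T$.

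**Part (b).** Fix an integer $m\ge7$ and let $\lambda\to0$. Set
$$
\varepsilon=\lambda/m,\quad \delta=3\varepsilon/2,\quad b=(m+2)\lambda,\quad T=\lceil\lambda^{-2}\log^2\lambda\rceil,\quad N_0=2\sigma^2f(T)/\lambda^2.
$$
Take two arms with $\mu=(b/2,b/2)$. For each $j=0,\dots,m^2$, take $m^j$ agents with offsets $(\lambda+j\varepsilon,0)$. Then $N_0=o(T)$ and $\log N_0\sim\log T$, and Lemma C.1 gives $\mathbb E|\mathcal B|=O(\lambda^{-2})=o(N_0)$.

*Number of pulls.* I claim that arm 2 is pulled at least $N_1=(1-3/m)^2N_0$ times with probability $1-o(1)$. By the law of the iterated logarithm, with probability $1-o(1)$,
$$
\max_{1\le n\le N_0}\sqrt n\,|e_n(2)|\le\sqrt{2\sigma^2f(T)}/m=\varepsilon\sqrt{N_0}.
$$
On this event, for small $\lambda$, a good slot $t\in[T/2,T]$ with $n_t(2)\le N_1$ satisfies
$$
\hat\mu_t(2)-\mu(2)+r_t(2)\ge(\lambda-2\varepsilon)\sqrt{N_0/N_1}\ge\lambda+\varepsilon,
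$$
so arm 2 is active by (5). If the arm is pulled fewer than $N_1$ times, then each slot of $[T/2,T]$ either lies in $\mathcal B$ or has arm 2 active with $n_t(2)\le N_1$. By (A1), the expected number of such slots is at most $\mathbb E|\mathcal B|+4(N_1+1)=o(T)$. Markov's inequality proves the claim.

*Cost of the pulls.* Consider a good slot in which arm 2 is active. The agents with $\mathcal D_t^{(i)}=\{2\}$ are those whose gaps lie below a common threshold. Each pulls arm 2 with probability $1/2$, and a fraction at least $1-1/m$ of them share the largest of these gaps. Arm 2 is accurate and consecutive gaps are $\varepsilon$ apart, so by (5) this largest gap is at least
$$
w_t=\big(\min\{r_t(2),m\lambda\}-3\varepsilon\big)_+.
$$
Hence $\mathbb E[\mathrm R_T]$ is at least $1-1/m$ times the expected sum of $w_t$ over the pulls of arm 2 in good slots.

Pull number $s\in[N_0/m^2,N_1]$ has $t\ge s/M$ and $n_t(2)<s$. So $f(t)\ge(1-o(1))f(T)$, and $w_t\ge\lambda(\sqrt{N_0/s}-4/m)$ for small $\lambda$. In expectation only $o(N_0)$ pulls fall in $\mathcal B$, and $w_t\le m\lambda$. Summing over $s$ gives
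$$
\mathbb E[\mathrm R_T]\ge(1-1/m)\big(2-12/m-o(1)\big)\lambda N_0.
$$
The right side of (2) is $\big(c/(1-3/m)+o(1)\big)\lambda N_0$. When $c<2$, this is smaller for large $m$ and small $\lambda$.

**Part (c).** Fix $\delta$ and an arm with $\Delta=\bar\Delta(k)>0$. Let $a_t$ count the slots before $t$ in which $k$ is active. Almost surely, $\mathcal B$ is finite, $e_n(k)\to0$, and
$$
n_t(k)\ge a_t/(2K)-o(t).\tag{6}
$$
The last fact follows from (A1) and the strong law for bounded martingale differences. Work on this event.

If $n_t(k)$ were bounded, then $r_t(k)\to\infty$, and (5) would make $k$ active in all late slots, contradicting (6). So $k$ is eventually accurate. By (5), it is then active in every late slot with $r_t(k)>\Delta+2\varepsilon$.

Suppose $r_t(k)>\Delta+3\varepsilon$ for infinitely many $t$. Along these $t$ we have $n_t(k)=O(\log t)$. Counts are nondecreasing and $f(t/2)/f(t)\to1$, so for large such $t$ we also have $r_s(k)>\Delta+2\varepsilon$ for all $s\in[t/2,t]$. Thus $a_t\ge t/2-1$, again contradicting (6).

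By (4), almost surely only finitely many pulls of $k$ cost more than $\Delta+5\varepsilon$. Section C.2 shows that at most $M+N=O(\log T)$ pulls of $k$ occur in good slots up to $T$. By bounded convergence, the expected number of these costing more than $\Delta+5\varepsilon$ is $o(\log T)$. Therefore
$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm R_T]}{\log T}\le\sum_{k:\bar\Delta(k)>0}\frac{2\sigma^2(\bar\Delta(k)+5\varepsilon)}{(\bar\Delta(k)-2\varepsilon)^2}.
$$
Letting $\delta\to0$ completes the proof. □
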